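# ON THE NUMBER OF TESTS REQUIRED BY CAUCHY'S MINIMAX METHOD WHEN THE ERRORS ARE NORMAL, THE COEFFICIENTS ARBITRARY, AND THE ELEMENTS APPROXIMATELY KNOWN

Claude

*Autonomous unpublished manuscript*

Let $d\ge2$ elements be determined by $n$ observations, and let $X=(x_1,\dots,x_d)$ be the corrections to their approximate values. The errors are polynomials of the first degree,

$$e_i(X)=a_i+\langle b_i,X\rangle\qquad(i=1,\dots,n),$$

and we wish to minimize $F(X)$, the greatest of the $2n$ polynomials $\pm e_i(X)$. For two elements, Cauchy¹ gave a method that needs at most $4n$ tests. His count does not use the fact that the $a_i$ come from observation, or his hypothesis that approximate values are known. We ask how far the count improves when both are used, and we make three suppositions.

1° The $b_i$ are arbitrary fixed vectors spanning $\mathbb R^d$.

2° The $a_i$ are independent normal variables of variance 1.

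3° Their means are at most $A\sqrt{\log n}$ in absolute value, where $A>0$ is fixed.

If the true corrections are $X^*$, the mean of $a_i$ is $-\langle b_i,X^*\rangle$. So 3° says that the approximate values fit to within a constant multiple of the typical largest error of observation.

We release the elements one at a time. For $k=1,\dots,d$ put

$$G_k(y)=\min_{x_1,\dots,x_{k-1}}F(x_1,\dots,x_{k-1},y,0,\dots,0),$$

and follow this convex polygonal function from $y=0$ to its nearest minimum. A *test* is a corner met at a stage $k\ge2$. For two elements and coefficients in general position, these are exactly Cauchy's tests. For more elements we take this as the definition of the method.

Let $T_d(n)$ be the supremum of the expected number of tests under 1°–3°. Throughout, $n$ is large, and $c,C$ are positive constants depending at most on the dimension and on $A$. We shall prove

$$T_2(n)\asymp\sqrt{\log n\,\log\log n},\tag{1}$$

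$$T_d(n)\asymp(\log n)^{(d+1)/4}\qquad(d\text{ odd}),\tag{2}$$

$$c(\log n)^{d/4}\sqrt{\log\log n}\le T_d(n)\le C(\log n)^{(d+1)/4}\qquad(d\ge4\text{ even}).\tag{3}$$

The order is thus exact in Cauchy's own case and for every odd $d$. We have not closed the gap in (3). We also show that without 3°, two elements can need $cn$ tests on average.

Each stage is a parametric simplex path in the sense of Gass and Saaty, and Borgwardt analysed the release of one unknown at a time for random coefficients.² Such a path follows the boundary of a plane projection, or *shadow*, of a polyhedron. With $n$ inequalities in dimension $D$, a shadow can have of the order of $n^{\lfloor D/2\rfloor}$ vertices.³ Smoothed analysis obtains bounds polylogarithmic in $n$ by perturbing the coefficients.⁴ Kelner and Spielman, and recently Bach, Black, Huiberts and Kafer, leave the coefficients fixed and perturb the constant terms, but they use a random plane of projection.⁵ Here neither the coefficients nor the plane are random, and we know of no earlier sharp bound in this setting.

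From the works in notes 4 and 5 we take the idea that a typical vertex is well separated from the other inequalities, and the balancing of lengths against angles. The main new step is a deterministic bound for separated vertices on an arbitrary shadow, Theorem III. Theorems I to V give the upper bounds, and Theorems VI to VIII give the examples.

We write $|K|$ for volume in the flat under consideration, and

$$M_K(v)=K\cap(2v-K)$$

for the Macbeath region of a point $v$ in a convex set $K$.⁶ Three classical facts will be used.

(a) *John.* A convex body in $\mathbb R^k$ lies between an ellipsoid and its concentric enlargement by $k$, or by $\sqrt k$ if the body is symmetric. Hence $|Z-Z|\le C|Z|$ for every convex body $Z$, and $|S|\,|S^\circ|\ge c$ for a body $S=-S$ with polar $S^\circ$.

(b) *Rogers and Shephard.* For a convex body $K\subset\mathbb R^k$, the area of an orthogonal plane projection, multiplied by the $(k-2)$-volume of any fibre, is at most $\binom k2|K|$.

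(c) *Brunn.* Among parallel hyperplane sections of a centrally symmetric convex body, the central one is largest.

**THEOREM I.** — *Let $V$ be a finite subset of a plane convex body $Y$. For each $v\in V$ let $g_v$ be a nonconstant affine function, zero at $v$ and positive on the rest of $V$, and put $\nu_v=-\min_Yg_v$. Then $V$ can be divided into blocks $V_j$, each provided with a point $u_j\in V$ and a closed convex set $Y_j\subset Y$, so that*

$$g_v(u_j)\le\nu_v\quad\text{and}\quad M_Y(v)\subset Y_j\quad\text{for }v\in V_j,\qquad\sum_j|Y_j|^{1/3}\le C|Y|^{1/3}.$$

*Demonstration.* — By (a), we may suppose that $Y$ has area 1 and bounded diameter. Divide $V$ into four classes according to the direction of the gradient of $g_v$, and treat each class separately. After rotating the axes and rescaling the $g_v$, we have

$$g_v(x,t)=t-t_v-\mu_v(x-x_v),\qquad|\mu_v|\le1.$$

Then

$$g_v(u)+g_u(v)=(\mu_u-\mu_v)(x_u-x_v),\tag{4}$$

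$$g_v(w)=g_v(u)+g_u(w)+(\mu_u-\mu_v)(x_w-x_u).$$

The first identity shows that $x_v$ and $\mu_v$ put the points in the same strict order. The second shows that $g_v(u)$ increases as $u$ moves away from $v$ in this order. Thus $I_v=\{u:g_v(u)\le\nu_v\}$ is an interval containing $v$.

From left to right, cut the class into maximal consecutive blocks $V_1,\dots,V_m$ such that the intervals $I_v$, $v\in V_j$, have a common point $u_j$. For $j<m$, the block $V_j$ together with the first point of $V_{j+1}$ contains two points $p_j<q_j$ whose intervals are disjoint.

For the first block and the last two, take $Y_j=Y$. For any other block put

$$p=p_{j-1},\qquad q=q_{j+1},\qquad\theta_j=\mu_q-\mu_p,\qquad\ell_j=x_q-x_p.$$

The block $V_j$ lies between $p$ and $q$. Moreover $q\notin I_p$, because $q_{j-1}\notin I_p$, and likewise $p\notin I_q$. By (4), the numbers $\nu_p,\nu_q,g_p(v),g_q(v)$ are therefore at most $\theta_j\ell_j$ for $v\in V_j$.

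On $M_Y(v)$ we have $-\nu_p\le g_p\le2g_p(v)+\nu_p$, and similarly for $g_q$. We may thus take for $Y_j$ the part of $Y$ where both $g_p$ and $g_q$ lie between $-\theta_j\ell_j$ and $3\theta_j\ell_j$. Its area is at most $16\theta_j\ell_j^2$.

The range from $p$ to $q$ lies within four consecutive blocks, so $\sum\theta_j$ and $\sum\ell_j$ are bounded. Hölder's inequality now bounds $\sum(\theta_j\ell_j^2)^{1/3}$. QED

Consider next a polyhedron $P\subset\mathbb R^D$, given by finitely many affine inequalities $s_i\ge0$, and a linear map $\pi$ onto a plane. Call a vertex $v$ *$\delta$-separated* if exactly $D$ of the $s_i$ vanish there and all the others are at least $\delta$. Let $B_v$ be the set of those $D$ indices. Say that $v$ is *on the shadow* if, for some numbers $\lambda_i>0$, the function

$$g_v=\sum_{i\in B_v}\lambda_is_i$$

factors through $\pi$. It is zero at $v$ and positive elsewhere on $P$. Let $V$ be the set of $\delta$-separated vertices on the shadow, and put $\eta=\delta/(2D)$.

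**THEOREM II.** — *Let $K$ be a compact convex subset of a flat $E$ of dimension $k$, and suppose that every $s_i$ is at least $-\eta$ on $K$. Then, in $k$-dimensional volume,*

$$\sum_{v\in V\cap K}|M_K(v)|^{1/3}\le C|K|^{1/3}.$$

*Demonstration.* — We use induction on $k$, and may suppose $|K|>0$. The points $\pi v$ are distinct, and none lies between two others. If $\pi E$ is a point or a line, the sum therefore has at most two terms. This covers $k\le1$.

Otherwise apply Theorem I to $Y=\pi K$, identifying the points of $V\cap K$ with their projections. Put $K_j=K\cap\pi^{-1}Y_j$. Then $M_K(v)\subset K_j$ for $v\in V_j$. By (b), $|K_j|/|K|\le C|Y_j|/|Y|$, so

$$\sum_j|K_j|^{1/3}\le C|K|^{1/3}.\tag{5}$$

Let $v\in V_j$. Among the $i\in B_v$ for which $s_i$ is not identically zero on $E$, let $p=p(v)$ have the greatest multiplier $\lambda_p$. On $K$ we have $g_v\ge-D\eta\lambda_p$. Hence

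$$\lambda_ps_p(u_j)\le g_v(u_j)\le\nu_v\le\lambda_p\delta/2.$$

Since $u_j$ is $\delta$-separated, $s_p(u_j)=0$. So $p(v)$ takes at most $D$ values in each block.

Fix a block and one such value $p$. Put $E'=E\cap\{s_p=0\}$ and $K'=K_j\cap E'$, and let $w$ be the width of $K_j$ perpendicular to $E'$. By (c),

$$|M_K(v)|\le w\,|M_{K'}(v)|$$

for each $v$ concerned. Also $K_j$ contains two cones on opposite sides of the base $K'$, with total height $w$, so $w|K'|\le k|K_j|$. By induction, these $v$ contribute at most $C(w|K'|)^{1/3}\le C|K_j|^{1/3}$. Summing over $p$ and $j$ and using (5) completes the proof. QED

**THEOREM III.** — *If $|\nabla s_i|\le2$ for all $i$, a ball of radius $R\ge\delta$ contains at most $C(R/\delta)^{D/4}$ points of $V$, whatever the number of inequalities and whatever the projection.*

*Demonstration.* — Keep only the points of $V$ in the ball. Let $K$ be the part of the concentric ball of radius $2R$ where all $s_i\ge-\eta$. For each $v$, let $Z_v$ be the convex hull of the ball of radius $1/R$ about the origin and of all the vectors

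$$\nabla s_i\big/\big(s_i(v)+\eta\big).$$

If $|\langle z,h\rangle|\le1$ for all $z\in Z_v$, then $v\pm h\in K$. By (a),

$$|M_K(v)|\ge|(Z_v-Z_v)^\circ|\ge c/|Z_v|.$$

Put $\gamma_v=\sum_{i\in B_v}\nabla s_i$. For another of our vertices $u$, separation gives $\langle\gamma_v,u-v\rangle\ge\delta$. Since $s_i(u)\ge0$ and $|u-v|\le2R$, we also have $\langle z,u-v\rangle\ge-2$ for $z\in Z_v$. Every point of $\gamma_v+\frac\delta3Z_v$ thus has a positive product with $u-v$. Exchanging $u$ and $v$ shows that these sets are pairwise disjoint. They lie in a ball of radius $C$, so

$$\sum_v|M_K(v)|^{-1}\le C\delta^{-D}.$$

By Hölder's inequality and Theorem II, the number of vertices is at most

$$\Big(\sum|M_K(v)|^{1/3}\Big)^{3/4}\Big(\sum|M_K(v)|^{-1}\Big)^{1/4}\le CR^{D/4}\delta^{-D/4}.$$

QED

Now let $F$ be the greatest of finitely many affine functions $f_j$ of $k$ unknowns, the last of which is $y$. Let $G(y)$ be its minimum over the other unknowns. Put $\mathbf y=(0,\dots,0,1)$, and call the line $\mathbb R\mathbf y$ the *axis*.

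A point $X$ is a *valley vertex* if exactly $k+1$ functions are greatest there, and their gradients form a simplex whose interior meets the axis. Such a point is the only minimum of $F-\zeta y$ for an interval of values of $\zeta$. Distinct valley vertices therefore give distinct corners of $G$.

A valley vertex is *$\delta$-separated* if all the other functions are at most $F(X)-\delta$ there. In that case $(X,F(X))$ belongs to $V$ for the polyhedron $t\ge f_j(X)$ and the projection $\pi=(y,t)$, with $D=k+1$.

When $k=2$ and no gradient lies on the axis, each $y$ has at most one minimizing $x$. These points form a polygonal line, the *valley*. At a valley vertex, two sides of the triangle of gradients cross the axis. They correspond to the two edges of the valley that leave the vertex. We call the other ends of these edges its *neighbours*.

**THEOREM IV.** — *Let $k=2$, and let the gradients lie in the unit disc and off the axis. Consider the valley vertices in a disc of radius $R=H\delta$, $H\ge1$, whose two neighbours are $\delta$-separated valley vertices in the same disc. Their number is at most $C\sqrt{H\log(2H)}$.*

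*Demonstration.* — Let $X$ be such a vertex. Let $S$ be the area of its triangle of gradients, and $W$ the width of that triangle perpendicular to the axis. Let the vector $z=(z',z'')$ be a side crossing the axis, and $X'$ the corresponding neighbour. Then $X'-X=\lambda(-z'',z')$ for some $\lambda$. At $X'$ the third function lies below the other two by $2S|\lambda|$, so

$$2S|\lambda|\ge\delta.$$

One of the two crossing sides has $|z'|=W$. If $\Delta$ is the absolute change of $y$ along its edge, then

$$\Delta\cdot S/W\ge\delta/2.\tag{6}$$

Also $|\lambda||z|\le2R$, so the altitude on each crossing side is at least $1/(2H)$. Each of these sides is at least as long as the altitude on the other. Since the triangle lies in the unit disc, $W\ge S\ge W_0=1/(8H^2)$.

Distinct edges of the valley cover non-overlapping intervals of $y$, so $\sum\Delta\le4R$. The triangles are subdifferentials of $F$ at distinct points, so their interiors are disjoint. Each lies within distance $W$ of the axis. Therefore

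$$\sum\frac SW\le\iint_{[-1,1]^2}\frac{dz'\,dz''}{\max(|z'|,W_0)}\le C\log(2H).$$

Take square roots in (6), sum, and apply the Cauchy–Schwarz inequality. QED

We return to the observations. Put $L=\sqrt{\log n}$, and take $R=CL$ with $C$ so large that $\max|a_i|\ge R$ has probability at most $n^{-d-1}$.

Fix $2\le k\le d$. Consider all systems of *at most* $n$ observations in $k$ unknowns that satisfy 2°, have means at most $AL$ in absolute value, and have no zero minor in their matrix of coefficients. Let $N$ be the number of valley vertices with $\frac12<F<R$. Let $N^*$ be the supremum of $\mathbb EN$ over these systems; it is at most $(2n)^{k+1}$.

**THEOREM V.** — *Let $\delta=c/L$ with $c$ sufficiently small. In each of these systems, the expected number of vertices counted by $N$ that are not $\delta$-separated is at most $N^*/4$.*

*Demonstration.* — Let $B$ run over the sets of $k+1$ polynomials $\pm e_i$, with distinct indices, whose gradients form a simplex with interior meeting the axis. These polynomials take a common value $t_B$ at one point $X_B$. Let $\chi_B$ be the indicator of $\frac12<t_B<R$.

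Condition on the observations in $B$. For each other observation, let $w_i$ be the probability that $|e_i(X_B)|>t_B$, and put $Q_B=\prod(1-w_i)$. Then

$$\mathbb EN=\sum_B\mathbb E\,\chi_BQ_B.$$

Following Clarkson and Shor,⁷ delete each observation independently with probability $\frac12$. The remaining system is still in our class, and $1-w/2\ge\sqrt{1-w}$. Thus

$$N^*\ge2^{-k-1}\sum_B\mathbb E\,\chi_B\sqrt{Q_B}.$$

With $\theta=4^{-k-4}$, the cases $Q_B\le\theta$ therefore contribute at most $N^*/8$ to $\mathbb EN$.

If $Q_B>\theta$, then $\sum w_i\le\log(1/\theta)$. For a standard normal variable $\varepsilon$, every real $u$, and $\delta\le1/L$,

$$\Pr(u-\delta<\varepsilon\le u)\le C\delta L\big(\Pr(\varepsilon>u)+1/n\big).$$

Indeed, for $u\le2L+1$ the density on this interval is at most $CL\Pr(\varepsilon>u)$, by the usual estimate of the normal tail. For larger $u$ it is at most $n^{-2}$.

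Sum this inequality over both signs and all observations outside $B$. The conditional probability that one of these polynomials lies in $(t_B-\delta,t_B]$ at $X_B$ is at most $C\delta L$. For small $c$ this is at most $\theta/8\le Q_B/8$. The negatives of the polynomials in $B$ lie $2t_B>1$ below the maximum. So the cases $Q_B>\theta$ give, in expectation, at most $\mathbb EN/8$ vertices that are not separated. QED

*Corollary.* — *The upper bounds in (1), (2) and (3) hold.*

We first bound $N^*$. The event $\max|a_i|\ge R$ contributes at most $C$. Outside it, each counted vertex satisfies $\max|\langle b_i,X\rangle|\le2R$. By (a), a linear change of unknowns makes

$$|b_i|\le1,\qquad|X|\le\sqrt k\,\max|\langle b_i,X\rangle|.$$

A rotation then restores the direction of the axis. Since $R/\delta\asymp\log n$, Theorems III and V give

$$N^*\le C(\log n)^{(k+1)/4}+N^*/4.$$

Almost surely, wherever $F>0$, the greatest polynomials have affinely independent gradients, since a dependence would impose a linear relation on the $a_i$. For $k=2$ the counted vertices thus form at most two runs along the valley, because $G$ is convex. All but four have both neighbours counted, and a vertex is the neighbour of at most two others. Theorems IV and V give

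$$N^*\le C\sqrt{\log n\,\log\log n}+N^*/2.$$

It remains to compare tests with valley vertices. Each piece of $G_k$ is determined by at most $k$ polynomials, so there are at most $Cn^d$ tests. Each has value at most $F(0)=\max|a_i|$.

If $\min F\le\frac12$, the component $a^\perp$ of $(a_i)$ orthogonal to the columns of coefficients satisfies $|a^\perp|^2\le n/4$. Since $\mathbb Ee^{-|a^\perp|^2}\le3^{-(n-d)/2}$, this event is exponentially unlikely. We need therefore count only the corners with $\frac12<G_k<R$.

A corner persists nearby under a small change of the coefficients. By Fatou's lemma we may suppose that no minor is zero. The affine hull of at most $k$ signed gradients with distinct indices then misses the origin, so it meets the axis at most once.

At a corner, choose $\zeta$ strictly between the two slopes, with $\zeta\mathbf y$ outside all these affine hulls. At a minimum of $F-\zeta y$, the vector $\zeta\mathbf y$ is a convex combination of the gradients of the greatest polynomials. There must be exactly $k+1$ of them, all with positive weight. The corner thus comes from a valley vertex, and summing over $k$ proves the corollary.

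We turn to the examples. From now on $H$ is a large parameter and $\delta=1/H$. A *model* is a family of at most $H^2$ affine functions $f_j$ of $d$ unknowns, with coefficients bounded by a constant $C_0$. Its *box* is

$$\Omega=\{|x_i|\le C_0\ (i<d),\ 1\le y\le2\}.$$

Independent variables $\xi_j$ with continuous distributions are *admissible* if

$$\Pr(|\xi_j|>u\delta)\le3e^{-50u}\qquad(0\le u\le\sqrt H).\tag{7}$$

The model has *size at least $K$* if, for all admissible $\xi_j$, the function $\max(f_j+\xi_j)$ has on average at least $K$ valley vertices in $\Omega$.

**THEOREM VI.** — *Given $C_0$, there is $c>0$ with the following property. For $H=c\log n$, a model of size at least $K>0$ yields $n$ observations satisfying 1°–3° that need at least $K-1$ tests on average. Their means have the form $-\langle b_i,X^*\rangle$.*

*Demonstration.* — We produce each constant term by repeating one observation a suitable number of times. Write $f_j=\alpha_j+\langle z_j,X\rangle$. Choose $C_1>C_0$ so that $\langle z_j,X\rangle+C_1y\ge3C_0+2$ on $\Omega$. Choose $\kappa>0$ with $3\kappa C_0<2/5$ and $3\kappa(C_0+C_1)\le A$, and take $c=\kappa/50$.

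Let $\Psi(h)=\Pr(\varepsilon>h)$, and put

$$h_j=L\big(\sqrt2-\kappa(2C_0-\alpha_j)\big),\qquad n_j=\lceil1/\Psi(h_j)\rceil.$$

Then $1.01L\le h_j\le(\sqrt2-\kappa C_0)L$, and $\sum n_j\le n$ for large $n$. Give $n_j$ observations the coefficient vector $\kappa L(z_j+C_1\mathbf y)$, and give the remaining ones the vector zero. These vectors span $\mathbb R^d$, since the model can have a valley vertex.

Move the origin to the true values, so that $e_i=\varepsilon_i+\langle b_i,X\rangle$ with independent standard normal $\varepsilon_i$. Start the method at $3\mathbf y$. Then 3° holds.

Define $\xi_j$ so that the greatest $\varepsilon_i$ in group $j$ is $h_j+\kappa L\xi_j$. A deviation $u\delta$ of $\xi_j$ corresponds to a deviation $s=50u/L$ of this maximum. For $u\le\sqrt H$ we have $h_j-s\ge L$. The inequality $\Psi(h+s)\le e^{-hs}\Psi(h)$ bounds the two tails by

$$n_j\Psi(h_j+s)\le2e^{-50u},\qquad\exp\big(-n_j\Psi(h_j-s)\big)\le\exp(-e^{50u})\le e^{-50u}.$$

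So the $\xi_j$ are admissible.

Outside an event less probable than any power of $1/H$, we have all $|\xi_j|\le H^{-1/2}$ and all $|\varepsilon_i|\le(\sqrt2+\kappa)L$. Near $\Omega$, the polynomials $-e_i$ and those with zero coefficients then lie below the maximum, and

$$F=\sqrt2L+\kappa L\big(\max_j(f_j+\xi_j)+C_1y-2C_0\big).$$

The valley vertices of the model give distinct corners of $G_d$ in $[1,2]$. The slopes at these corners are positive, so the descent from $y=3$ meets all of them. The model has at most $H^{2d+2}$ vertices, and the exceptional event costs less than 1 in expectation. QED

*Remark.* — For the same reason, in estimating a size we may condition on all $|\xi_j|\le H^{-1/2}$, at a cost of $o(1)$. We do so below. Independence is preserved, and (7) then holds for every $u\ge0$.

Suppose that lines indexed by integers are such that, at some point, line $0$ exceeds each line $i$ by at least $i^2\delta/2$. *With probability at least $9/10$, it still exceeds all of them there by $\delta/4$ after perturbation.* It suffices that $\xi_0\ge-\delta/8$ and $\xi_i\le i^2\delta/8$ for $i\ne0$. This fails with probability at most

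$$3e^{-50/8}+6\sum_{i\ge1}e^{-50i^2/8}<1/10.$$

**THEOREM VII.** — *For two unknowns there is a model of $O(H)$ functions, with an absolute constant $C_0$, whose size is at least $c\sqrt{H\log H}$.*

*Demonstration.* — We superpose bumps at many scales, as in Takagi's function. Put

$$m=\Big\lfloor\frac{\log H}{8\log16}\Big\rfloor,\qquad p_l=16^{-l}\quad(1\le l\le m),\qquad\rho=\frac1{8m},\qquad\sigma=\sqrt{\rho\delta}.$$

Thus $p_m\ge H^{-1/8}$. Let $\omega(u)$ equal $u^2/(2\rho)$ for $|u|\le\rho$, and $|u|-\rho/2$ otherwise. Fix a smooth function $0\le\chi\le1$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Put $\beta=\chi\cdot(1+\omega)$.

Then $0\le\beta\le5/4$, and $\beta'$ is continuous and uniformly bounded. For $|u|<\rho$ we have $\beta\ge1$ and $\beta''=1/\rho$. For $|u|>\rho$ we have $|\beta''|\le\Gamma$, with an absolute constant $\Gamma$.

For $l=1,\dots,m$ in turn, cut $[1,2]$ into cells of length $p_l$. The *core* of a cell is the concentric interval of length $2\rho p_l$. Keep a cell if it meets no core of a cell kept at an earlier level. The proportion rejected is at most

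$$\sum_{i<l}(2\rho+2p_l/p_i)\le\tfrac14+\tfrac2{15}<\tfrac12.$$

Henceforth only kept cells are considered. Let $\beta_l(y)$ be the sum of $p_l\beta((y-y_0)/p_l)$ over the centres $y_0$ of the cells of level $l$, and put

$$\varphi_l=\beta_1+\dots+\beta_l-\frac{lp_m}{2m},\qquad\psi_0=\Gamma y^2,\qquad\psi_l=\psi_0+p_l\varphi_l.$$

Since $\sum_{i\le l}p_l/p_i\le16/15$, each $\psi_l$ is convex, with $\psi_l''\le C/\rho$. Its values and slopes on $[1,2]$ are uniformly bounded. On a core of level $l$, the later bumps vanish and $\beta_l\ge p_l$. On such a core, therefore,

$$\psi_l''\ge\frac1\rho,\qquad\varphi_l\ge\varphi_i+\frac{p_m}{2m}\quad(1\le i\le m,\ i\ne l).\tag{8}$$

The model consists of the following $O(1/\sigma)$ functions:

1° the functions $-\delta x+\tau(y)$, where $\tau$ runs over the tangents to $\psi_0$ at points spaced $\sigma$ apart throughout $[1,2]$;

2° for each $l\ge1$, the functions $p_lx+\tau(y)$, where $\tau$ runs over the tangents to $\psi_l$ at points spaced $\sigma$ apart throughout the middle half of each core of level $l$.

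Let $\widehat\psi_l$ be the greatest of the perturbed tangents to $\psi_l$. Then $\widehat\psi_l\le\psi_l+H^{-1/2}$ on $[1,2]$. Also $\widehat\psi_l\ge\psi_l-2H^{-1/2}$ on the middle halves of level $l$, and on all of $[1,2]$ when $l=0$.

For fixed $y$, the minimizing $x$ is the least of the numbers

$$x^{(i)}=\frac{\widehat\psi_0-\widehat\psi_i}{p_i+\delta}\qquad(1\le i\le m).$$

On a middle half of level $l$, we have $x^{(i)}\ge-\varphi_i-O(H^{-3/8})$ for every $i$, and $x^{(l)}=-\varphi_l+O(H^{-3/8})$. By (8), the least is $x^{(l)}$, and it lies in $[-1,1]$.

Each corner of $\widehat\psi_l$ in this interval therefore gives a point where two functions of level $l$ and one of level 0 are greatest. Almost surely no other function is equal to them there. Their triangle of gradients has vertices on both sides of the axis, so the point is a valley vertex.

At its point of contact, a tangent of level $l$ exceeds the tangent $i$ steps away in the same core by at least $i^2\sigma^2/(2\rho)=i^2\delta/2$. By convexity, it exceeds those from the other cores of that level by at least $\rho p_l^2/8$, which is much greater than $H^{-1/2}$. By the Remark, it appears in $\widehat\psi_l$ at that point with probability at least $9/10$.

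Each middle half contains about $\rho p_l/\sigma$ points of contact, a number which tends to infinity uniformly in $l$. Each of the $m$ levels has at least $1/(2p_l)$ cores. The expected number of valley vertices is thus at least $cm\rho/\sigma$, which is of order $\sqrt{mH}$. QED

*Geometric interpretation.* — The triangles of level $l$ have width about $p_l$ across the axis. The example uses about $\log H$ different widths, and these are the scales that produce the logarithm in the integral of Theorem IV.

**THEOREM VIII.** — *For one unknown there is a model of $O(\sqrt H)$ functions and size at least $c\sqrt H$. A model of $O(H)$ functions in $d$ unknowns, of size at least $K\ge1$, yields a model of $O(H)$ functions in $d+2$ unknowns, of size at least $cK\sqrt H$, with a larger constant $C_0$.*

*Demonstration.* — Let $\tau_i$ be the tangents to $y^2/2$ at the points $y_i=1+i\sqrt\delta$ of $[1,2]$. Call a pair $i,i+1$ *good* if each of its two perturbed lines exceeds all the others by $\delta/4$ at its own point of contact. By the Remark, a pair is good with probability at least $4/5$. No line has a slope between theirs, so a good pair forms a corner. This proves the first assertion.

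For the second we use a form of the deformed product.³ Let the $f_j(X)$ be the given model, with last unknown $y$, and put $Z=C_0+1$. Introduce two unknowns $r,y'$, with $y'$ now last, and take the functions

$$f_j(X)+r,\qquad\tau_i(y')-\delta^2\big(r+(-1)^iZy\big).$$

Take a valley vertex $X\in\Omega$ of the perturbed given model, and a good pair $i,i+1$. The terms $\delta^2Zy$ are less than $\delta/8$. So at some $y'\in(y_i,y_{i+1})$, the two functions of the pair are equal and exceed all others of the second family. A bounded value of $r$ makes the maxima of the two families equal. Exactly $d+3$ functions are then greatest.

The $d+1$ gradients from the first family affinely span the flat $\mathbb R^d\times\{(1,0)\}$. Relative to this flat, the other two have coordinates $(-1-\delta^2,y_i)$ and $(-1-\delta^2,y_{i+1})$, which are independent. The $d+3$ gradients therefore form a simplex.

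Since $X$ is a valley vertex, some average of the first $d+1$ gradients, with positive weights, is $(\zeta\mathbf y,1,0)$ with $|\zeta|<Z$. Because the signs $(-1)^i$ alternate, some average of the other two, with positive weights, has the form $(-\delta^2\zeta\mathbf y,-\delta^2,\ast)$. Combining these in the ratio $\delta^2:1$ gives an interior point of the simplex on the new axis.

Thus every old vertex and every good pair give a new valley vertex, and these are distinct. The two families are perturbed independently, so the expectations multiply. QED

**THEOREM IX.** — *For fixed $d\ge2$ and $A>0$, under suppositions 1°–3°, the estimates (1), (2) and (3) hold as $n\to\infty$. The lower bounds hold already for observations that follow an exact linear law with independent standard normal errors.*

*Demonstration.* — The upper bounds are the corollary of Theorem V. For odd $d$, start from the model in one unknown and apply Theorem VIII repeatedly; this gives size at least $cH^{(d+1)/4}$. For even $d$, start from Theorem VII; this gives size at least $cH^{d/4}\sqrt{\log H}$. Theorem VI turns these models into observations with $H\asymp\log n$. QED

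*Corollary.* — The exponent $D/4$ of Theorem III is best possible for every even $D\ge4$. A smaller exponent, combined with Theorem V, would contradict (2) for $d=D-1$.

*Remark.* — Supposition 3° cannot be omitted. With the origin at the true values, take

$$e_0=\varepsilon_0-x+\Lambda y,\qquad e_i=\varepsilon_i+(4^i-1)x+(\Lambda-4^{-i})y\quad(1\le i<n),$$

and start at $y=4^n$. With probability tending to 1 as $\Lambda\to\infty$, the polynomials $-e_i$ play no part along the valley for $1\le y\le4^n$. There $G_2$ is then the increasing function

$$\Lambda y+\varepsilon_0+\max_{i\ge1}\big(4^{-i}(\varepsilon_i-\varepsilon_0)-16^{-i}y\big).$$

At $y=4^i/2$, the term of index $i$ alone is greatest whenever $\varepsilon_i-\varepsilon_0>1$ and $\varepsilon_j-\varepsilon_0<4^{|i-j|}/2$ for all $j\ne i$. This event has probability bounded below independently of $i$ and $n$, so the expected number of tests is at least $cn$.

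For two elements with normal errors, Cauchy's linear order therefore cannot be lowered when the starting values are unrestricted. When they are approximate in the sense of 3°, the greatest expected number of tests has order exactly $\sqrt{\log n\,\log\log n}$.

---

¹ A. Cauchy, *Sur le système des valeurs qu'il faut attribuer à deux élémens…*, Bulletin de la Société Philomatique (1824), 92–99; English translation by R. J. Pulskamp (2010).

² S. Gass and T. Saaty, *The computational algorithm for the parametric objective function*, Naval Res. Logist. Quart. 2 (1955); K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer (1987).

³ N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999).

⁴ D. Spielman and S.-H. Teng, *Smoothed analysis of algorithms*, J. ACM 51 (2004), began this study. For bounds polylogarithmic in $n$, see R. Vershynin, *Beyond Hirsch conjecture*, SIAM J. Comput. 39 (2009); S. Huiberts, Y. T. Lee and X. Zhang, *Upper and lower bounds on the smoothed complexity of the simplex method*, arXiv:2211.11860; E. Bach and S. Huiberts, *Optimal smoothed analysis of the simplex method*, arXiv:2504.04197.

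⁵ J. Kelner and D. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, STOC (2006); E. Bach, A. E. Black, S. Huiberts and S. Kafer, *Beyond smoothed analysis: analyzing the simplex method by-the-book*, arXiv:2510.21613.

⁶ These regions are due to A. M. Macbeath, Ann. of Math. 56 (1952). The pairing of their volumes with polar volumes is used by R. Arya, S. Arya, G. da Fonseca and D. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, SODA (2020). Summing cube roots of areas along a convex curve is the classical argument of affine arc length.

⁷ K. Clarkson and P. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4 (1989).
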